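# Voluntary Participation in Data Markets with Externality

Claude

*Autonomous unpublished manuscript*

## Abstract

Hossain and Chen showed that a revenue-neutral transaction cost can remove the welfare loss caused by buyer externality in a fixed-price data market. Their cost can leave individual buyers worse off. We ask how much welfare a platform can recover, without knowing valuations, if no buyer may lose more than $\varepsilon$ in expectation. For $n$ buyers and any number of sellers, we determine the minimax welfare regret up to $o(n)$ for every $\varepsilon$. At $\varepsilon=0$ nothing can be recovered, and the regret is $n$. At $\varepsilon=4/n$, a transaction cost that observes only purchases has regret $n/e+o(n)$. Neither the constant $1/e$ nor the order $1/n$ can be improved for such costs. If buyers can report valuations, the same regret is attainable at $\varepsilon=e^{-o(n)}$, and we find the exact limiting regret at $\varepsilon=e^{-cn}$. Finally, under joint externality there may be no truthful intervention for any given $\varepsilon<1$.

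## 1 Introduction

A firm that buys data gains an advantage at its competitors' expense, and the seller's posted price does not reflect this harm. Hossain and Chen [1] model such a market as a game among $n$ buyers and show that its equilibrium can fall short of the optimal welfare by $n$, the most their normalization allows. Their remedy is a transaction cost. Each buyer pays a fraction $\alpha$ of the externality she causes and receives the same fraction of the externality she suffers. The payments sum to zero, require no knowledge of valuations, and reduce the worst-case loss to $n(1-\alpha)$.

Payments that sum to zero still create losers. A buyer who needs a harmful dataset pays for it and may get nothing back. This matters to a platform, which cannot compel anyone to accept its terms. If it needs the buyers' consent, each of them must expect to do about as well as in the unregulated market.

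The platform could reward restraint instead of charging for harm. It would then also pay buyers who were never going to cause harm. It cannot tell who they are, and these wasted payments come out of the other buyers' pockets. This leads to three questions:

- How much welfare can a revenue-neutral intervention recover if nobody may lose, or if everybody may lose only a little?
- Does the answer change when buyers can report valuations, rather than just place orders?
- Is a cost proportional to externality still the right instrument?

### 1.1 Our contributions

Section 3 calls an intervention *$\varepsilon$-voluntary* if, for all valuations, no buyer's expected utility is more than $\varepsilon$ below her utility without intervention. We consider three nested classes. *Static* interventions fix their fees in advance, as in [1]. *Posted* interventions may adapt fees to earlier purchases. *General* interventions may also ask for reports. The table gives the limit of the minimax welfare regret divided by $n$, for any number of sellers.

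| Tolerance | Static | Posted | General |
|---|---|---|---|
| $\varepsilon=0$ | $1$ | $1$ | $1$ |
| $\varepsilon=e^{-cn}$, fixed $c>0$ | $1$ | $1$ | $\rho(c)$ |
| $e^{-o(n)}\le\varepsilon=o(1/n)$ | $1$ | $1$ | $1/e$ |
| $4/n\le\varepsilon=o(1)$ | $1$ | $1/e$ | $1/e$ |
| fixed $\varepsilon\in(0,1)$ | $\chi(\varepsilon)$ | $\sigma(\varepsilon)$ | $\sigma(\varepsilon)$ |

The functions $\chi$, $\sigma$ and $\rho$ are given in (3), (5) and (6), and $1/e<\rho(c)<1$.

Section 4 proves the impossibility at $\varepsilon=0$ and settles the static class. Section 5 gives the posted intervention and its matching lower bounds. Section 6 shows how fragile the impossibility is when reports are allowed. For example, with a million buyers, moving from $\varepsilon=0$ to $\varepsilon=10^{-100}$ lowers the regret from $n$ to below $0.38n$. Section 7 treats joint externality.

All our upper bounds use a cost proportional to externality, with a random rate $\alpha$ for each buyer. The lower bounds allow arbitrary fees, so proportional costs are asymptotically minimax optimal in every cell of the table.

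## 2 Related Works

Our model and welfare measure come from Hossain and Chen [1], who leave open the space of possible interventions and impose no participation constraint. Under our constraint their cost guarantees only $n(1-\varepsilon)$. Agarwal et al. [2] design data auctions with externalities, in which the auctioneer controls access to the data. More recent work studies the exchange of data among agents [3, 4, 5] and price competition among sellers [6]. To our knowledge, the welfare cost of making a corrective fee voluntary has not been determined in this literature.

The obstacle is familiar in economics. Sallee [7] shows that poorly predictable burdens can prevent a corrective tax from being a Pareto improvement. Paying for restraint that would have occurred anyway is the additionality problem of carbon offsets [8], a form of adverse selection [9]. For bilateral trade and matching markets, recent work quantifies the subsidy needed for efficiency [10] and the gains attainable with a given subsidy [11]. Our platform has no prior, and its constraints must hold at every valuation profile of a finite market. This is the source of the thresholds at $1/n$ and $e^{-\Theta(n)}$.

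Several ingredients are borrowed. The constant $1/e$, the lottery in Section 5 and the equal-revenue distribution come from Bergemann and Schlag's minimax-regret pricing [12]. Guo and Shmaya [13, Corollary 5.2] prove a related bound on a monopolist's profit. The robustness of linear contracts is a theme of Carroll [14]. We also use random sampling [15], a randomly chosen agent who absorbs the budget imbalance (see [16]), and the idea of financing later offers from earlier profits [17]. Our ruin estimate is Lundberg's martingale argument, and Section 6 combines Kelly's proportional betting [18] with a standard change of measure. Our contribution is the tradeoff between participation and welfare, including both thresholds and the curve $\rho$.

## 3 Model

**Market Structure:** There are $n\ge3$ buyers and $k\ge1$ sellers. Buyer $i$ places an order $\gamma_i$, which is a subset of the sellers, and $S=(\gamma_1,\dots,\gamma_n)$. Her expected net gain $g_i(\gamma)\in[-1,1]$ satisfies $g_i(\emptyset)=0$ and is known only to her.

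**Buyer's Utility:** Buyer $j$'s order imposes an expected externality $e_{ij}(\gamma_j)\ge0$ on buyer $i$. (An unsubscripted $e$ is Euler's number.) As in [1], the total harm $h_j(\gamma)=\sum_{i\ne j}e_{ij}(\gamma)$ is at most $1$. The platform knows the externalities, which is the zero-bias case of [1]. If buyer $i$ pays $\mathcal T_i$, her utility is

$$u_i=g_i(\gamma_i)-\sum_{j\ne i}e_{ij}(\gamma_j)-\mathcal T_i .$$

When payments sum to zero, the social welfare is $sw(S)=\sum_i u_i=\sum_i(g_i-h_i)(\gamma_i)$.

For a *rate* $\alpha\in[0,1]$, let $\gamma_i(\alpha)$ maximize $g_i-\alpha h_i$. Buyers always break ties toward smaller harm, and then by a fixed order. The profile $S^*=(\gamma_i(1))_i$ maximizes welfare.

**Definition 1 (Status Quo).** The status quo is $S^0=(\gamma_i(0))_i$, a best equilibrium without intervention. In it, buyer $i$ suffers externality $b_i=\sum_{j\ne i}e_{ij}(\gamma_j(0))$ and has utility $u_i^0=\max_\gamma g_i(\gamma)-b_i$.

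**Game and Solution Concept:** By the revelation principle, we describe every intervention as a function of the buyers' gains, whether or not it asks for them.

**Definition 2 (Intervention).** An intervention measurably maps reported gains to a random profile $S$ and integrable payments with $\sum_i\mathcal T_i=0$. It must be *truthful*: whatever the others report, the true report maximizes a buyer's expected utility. Its welfare regret at equilibrium (WRaE) is $sw(S^*)-\mathbb E\,sw(S)$. It is *$\varepsilon$-voluntary* if $\mathbb E u_i\ge u_i^0-\varepsilon$ for every buyer and every gain profile. Expectations are over the platform's coins.

**Definition 3 (Posted and Static).** An intervention is *posted* if it can be run as follows. The platform approaches each buyer once and shows her a fee for every order. She picks an order maximizing gain minus fee. The next buyer and her fees depend only on the coins and earlier orders, and the final payments depend only on the coins and all the orders. A posted intervention is *static* if the fees depend on the coins alone.

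Let $R(n,\varepsilon)$ be the supremum over externalities, of the infimum over $\varepsilon$-voluntary interventions, of the worst-case WRaE over gains. Define $R^{\rm post}$ and $R^{\rm stat}$ by restricting the class. Doing nothing is always allowed, so

$$R\le R^{\rm post}\le R^{\rm stat}\le n .$$

All bounds below hold for every $k$, with constants independent of $k$.

**The Binary Market:** Our lower bounds use a single market. Every nonempty order gives buyer $i$ the same gain $v_i\in[0,1]$ and imposes $1/(n-1)$ on each other buyer. The empty order imposes nothing. In the status quo, buyer $i$ abstains exactly when $v_i=0$. The welfare to be recovered from her is $y(v_i)$, where $y(0)=0$ and $y(v)=1-v$ for $v>0$.

## 4 Data Markets Game with Voluntary Participation

Consider the cost of [1] with parameter $\alpha$ in the binary market. If $v_1=1$ and all other values are $0$, buyer 1 loses $\alpha$. If all values are just above $\alpha$, nobody abstains. So this cost is $\varepsilon$-voluntary only if $\alpha\le\varepsilon$, and its worst-case WRaE is then at least $n(1-\varepsilon)$. At $\varepsilon=0$, no other intervention does better in any market.

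**Theorem 1.** *For any externalities, a $0$-voluntary intervention gives every buyer expected utility exactly $u_i^0$ at every gain profile. Hence $R(n,0)=n$.*

*Proof.* Let $D_i=\mathbb Eu_i-u_i^0\ge0$ and $W_i=\mathbb E(g_i-h_i)(\gamma_i)-(g_i-h_i)(\gamma_i(0))$. Revenue neutrality gives $\sum_iD_i=\sum_iW_i$. We prove that every $D_i$ vanishes by induction on the number of buyers whose gain function is not identically zero. It suffices to show that every $W_i\le0$.

If $g_i\equiv0$, then $\gamma_i(0)$ minimizes $h_i$, so $W_i\le0$. This also covers the base case.

Otherwise, replace $g_i$ by the zero function. By induction, that type has expected utility $-b_i$. It cannot gain by reporting $g_i$, so at the original profile

$$\mathbb E\Big[-\sum_{j\ne i}e_{ij}(\gamma_j)-\mathcal T_i\Big]\le-b_i .$$

Thus $u_i^0\le\mathbb Eu_i\le\mathbb Eg_i(\gamma_i)-b_i$, and $\gamma_i$ maximizes $g_i$ almost surely. Since $\gamma_i(0)$ is a least harmful maximizer, $W_i\le0$.

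The expected welfare is therefore $sw(S^0)$. In the binary market with all $v_i\downarrow0$, the regret tends to $n$. ∎

For $\varepsilon>0$ we need one tool for upper bounds and one for lower bounds. The first is based on paying a buyer $\alpha$ per unit of *restraint* $1-h_i$. Define her restraint, her *rent*, and the *margin* left for everyone else by

$$x_i(\alpha)=1-h_i(\gamma_i(\alpha)),\qquad m_i(\alpha)=\int_0^\alpha x_i(s)\,ds,\qquad \pi_i(\alpha)=(1-\alpha)x_i(\alpha)-x_i(0).$$

The function $\alpha\mapsto\max_\gamma[g_i(\gamma)+\alpha(1-h_i(\gamma))]$ is convex and piecewise linear, with right derivative $x_i$. So $x_i$ is a nondecreasing, right-continuous step function, and the reward raises the buyer's utility by $m_i(\alpha)$. Moving her from $\gamma_i(0)$ to $\gamma_i(\alpha)$ raises welfare by

$$w_i(\alpha)=m_i(\alpha)+\pi_i(\alpha)=\int_0^1x_i(\min\{s,\alpha\})\,ds-x_i(0).\tag{1}$$

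This is nonnegative and nondecreasing in $\alpha$. Write $y_i=w_i(1)\in[0,1]$, so that $sw(S^*)-sw(S^0)=\sum_iy_i$.

**Definition 4 (Rate Scheme).** The platform picks a uniformly random *treasurer* $\tau$, who orders $\gamma_\tau(0)$. Let $I$ be the set of other buyers, arranged in an order determined by the coins. Each $i\in I$ receives a rate $\alpha_i$ that depends only on the coins and on earlier buyers in $I$. She orders $\gamma_i(\alpha_i)$ and pays

$$\mathcal T_i=-\alpha_i\,(1-h_i(\gamma_i))-\sum_{j\ne i}e_{ij}(\gamma_j)+\hat b_i .$$

The treasurer pays $-\sum_{i\in I}\mathcal T_i$. With reports, $\hat b_i=b_i$. Without reports, the coins select a *control group* $C\subseteq I$ that contains each member of $I$ with probability $p>0$. Its members get rate $0$, and

$$\hat b_i=e_{i\tau}(\gamma_\tau)+\frac1p\sum_{j\in C\setminus\{i\}}e_{ij}(\gamma_j).$$

In words, a buyer is rewarded for restraint and pays, in expectation, for the reduction in the externality she suffers.

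**Lemma 1.** *A rate scheme is truthful and revenue-neutral, with WRaE at most $1+\mathbb E\sum_{i\in I}(y_i-w_i(\alpha_i))$. It is $\varepsilon$-voluntary if $\mathbb E[\sum_{i\in I}\pi_i(\alpha_i)\mid\tau]\ge-n\varepsilon$ for all gains and all $\tau$.*

*Proof.* A buyer $i\in I$ has utility $g_i(\gamma_i)+\alpha_i(1-h_i(\gamma_i))-\hat b_i$, and she influences neither $\alpha_i$ nor $\hat b_i$. The treasurer has utility $sw(S)-\sum_{i\in I}u_i$. In this expression, $-h_\tau(\gamma_\tau)$ cancels against the terms $e_{i\tau}(\gamma_\tau)$ in the $\hat b_i$. What remains is $g_\tau(\gamma_\tau)$ plus terms she cannot influence. So the scheme is truthful for every outcome of the coins.

The welfare gain is $\sum_{i\in I}w_i(\alpha_i)$, and $y_\tau\le1$ gives the regret bound.

Now condition on $\tau$. Since $\hat b_i$ is unbiased, each $i\in I$ gains $\mathbb Em_i(\alpha_i)\ge0$ over the status quo. By (1), the treasurer gains $\mathbb E\sum_{i\in I}\pi_i(\alpha_i)$. Each buyer is the treasurer with probability $1/n$, which proves the last claim. ∎

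The second tool says that every intervention must pay rents, and can finance them only from welfare gains and the tolerance.

**Lemma 2.** *Fix an $\varepsilon$-voluntary intervention in the binary market, and let $z_i(v)$ be the probability that buyer $i$ abstains. Draw values independently from a distribution function $F$ with density $f$ on $(0,1)$ and possible atoms at $0$ and $1$. Let $G$ be the expected welfare gain over the status quo, and let $Z_F(s)=\sum_i\mathbb E\,z_i(s,v_{-i})$. Then $Z_F$ is nonincreasing and*

$$\int_0^1F(s)Z_F(s)\,ds-n\varepsilon\;\le\;G\;\le\;\int_0^1(1-s)f(s)Z_F(s)\,ds.\tag{2}$$

*The worst-case WRaE is at least $n\,\mathbb E\,y(v_1)-G$.*

*Proof.* By truthfulness, buyer $i$'s expected utility is convex in $v_i$ with subgradient $1-z_i$. So $z_i$ is nonincreasing in $v_i$. With $D_i$ and $W_i$ as in Theorem 1, the identity $u_i^0=v_i-b_i$ gives

$$D_i(v)=D_i(1,v_{-i})+\int_{v_i}^1z_i(s,v_{-i})\,ds\;\ge\;-\varepsilon+\int_{v_i}^1z_i(s,v_{-i})\,ds .$$

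Also $W_i(v)\le y(v_i)z_i(v)$. Taking expectations in $\sum_iD_i=\sum_iW_i$ gives (2). The last claim holds because the worst case is at least the average. ∎

These tools settle the static class. For $\varepsilon\in[0,1)$, let $\chi(\varepsilon)\in(0,1]$ be the unique solution of

$$1-\chi+\chi\ln\chi=\varepsilon .\tag{3}$$

**Proposition 1.** $\;n\chi(\varepsilon)\le R^{\rm stat}(n,\varepsilon)\le n\chi(\varepsilon)+1$.

*Proof.* *Upper bound:* Draw independent rates with $\Pr[\alpha\le s]=\min\{1,\chi/(1-s)\}$, and let the buyers with rate $0$ be the control group. Then $\mathbb E\alpha=\varepsilon$ and $\pi_i(\alpha)\ge-\alpha$, so Lemma 1 applies. By (1), a jump of $x_i$ of size $\Delta$ at $s$ contributes $\Delta(1-s)\Pr[\alpha<s]\le\Delta\chi$ to $\mathbb E[y_i-w_i(\alpha)]$. The jumps sum to at most $1$.

*Lower bound:* For a static intervention, $Z=Z_F$ does not depend on $F$. Taking all values equal to $0$ in (2) gives $\int_0^1Z\le n\varepsilon$. Suppose the worst-case WRaE is $nt$ with $t\le1$. Taking all values equal to $s>0$ gives $(1-s)(n-Z(s))\le nt$. Integrating the resulting bound on $Z$ over $(0,1-t)$ yields $1-t+t\ln t\le\varepsilon$. The left side decreases in $t$, so $t\ge\chi(\varepsilon)$. ∎

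Since $\chi(\varepsilon)\to1$ as $\varepsilon\to0$, static costs recover almost nothing in the worst case when the tolerance is small.

## 5 Posted Transaction Costs

The picture changes once fees can respond to earlier purchases. The platform can begin rewarding restraint and stop if the rewards do not pay for themselves. The danger is stopping by bad luck in a market where they do. We show that a reserve of constant size suffices, however large the market is.

### 5.1 Algorithm

Let $\lambda$ be the distribution with density $1/(1-\alpha)$ on $[0,1-1/e]$. Its mean is $1/e$. Put

$$\eta=n^{-1/3},\qquad N=\lceil2n^{2/3}\ln n\rceil,\qquad M=n-1-2N .$$

If $M\le0$, the platform does not intervene. Otherwise it runs the following rate scheme.

> **Algorithm 1: Transaction cost with a reserve**
>
> 1. Arrange $I$ in uniformly random order. The first $N$ buyers are the control group. Let $\hat a$ be their mean restraint plus $2\eta$, capped at $1$.
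> 2. Set the reserve to $A=e$.
> 3. For each of the next $M$ buyers:
>    - If $A>0$, *treat* her: draw $\alpha_i\sim\lambda$, observe her order, and add $(1-\alpha_i)(1-h_i(\gamma_i))-\hat a$ to $A$.
>    - If $A\le0$, give her rate $0$.
> 4. Give the last $N$ buyers rate $0$.

The reserve is only a counter, and no outside money is used. Once the coins are drawn, the payments are functions of $S$ alone. They therefore also define a transaction cost in the simultaneous game of [1]. The algorithm's outcome is a pure equilibrium of that game, and the only one in the absence of ties.

### 5.2 Welfare regret

**Theorem 2.** *Algorithm 1 is posted and $(4/n)$-voluntary. Its WRaE is at most $n/e+O(n^{2/3}\log n)$ on every instance.*

*Proof.* The case $M\le0$ is immediate, so assume $M>0$, which forces $n\ge8$. Condition on $\tau$. Let $x,m,w,y$ be the averages of $x_i,m_i,w_i,y_i$ over $I$, and put $a=x(0)$. The mean margin under $\lambda$ is

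$$\mu=\int_0^{1-1/e}x(\alpha)\,d\alpha-a .$$

Since $x\le1$ and $m(\alpha)\ge a\alpha$, equation (1) gives

$$\mu\ge y-1/e,\qquad\mathbb E_\lambda w\ge\mu+a/e.\tag{4}$$

Number the positions in step 3 by $t=1,\dots,M$. Let $\mathcal E_t$ be the event that both of the following hold.

- The control group's mean restraint is within $\eta$ of $a$.
- Just before each position $s\le t$, the averages of $x_i(0)$, $\mathbb E_\lambda[(1-\alpha)x_i(\alpha)]$ and $\mathbb E_\lambda w_i$ over the buyers of $I$ not yet approached are within $\eta$ of their averages over $I$.

This event is determined before the buyer at position $t$ is drawn. Each set involved is a uniformly random subset of $I$ of size at least $N$, and each quantity lies in $[0,1]$. Hoeffding's inequality for sampling without replacement [19] bounds each failure probability by $2\exp(-2N\eta^2)\le2n^{-4}$. Hence $\Pr[\mathcal E_M]\ge1-6n^{-3}$.

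*Participation:* Write $Y_i=(1-\alpha_i)x_i(\alpha_i)\in[0,1]$. Untreated buyers have margin $0$, so

$$\sum_{i\in I}\pi_i(\alpha_i)=\sum_{i\text{ treated}}(Y_i-\hat a)+\sum_{i\text{ treated}}(\hat a-x_i(0)).$$

The reserve never falls below $-1$, so the first sum is at least $-e-1$. On $\mathcal E_t$, the conditional mean of $x_i(0)$ at position $t$ is at most $\min\{1,a+\eta\}\le\hat a$. So the second sum has expectation at least $-6n^{-2}$. Since $e+1+6n^{-2}<4$, Lemma 1 applies with $\varepsilon=4/n$.

*Welfare:* Put $a'=a+3\eta$ and $\mu'=\mu-4\eta$. If $\mu'\le0$, then $y\le1/e+4\eta$ by (4), and the bound follows from $w_i\ge0$.

Otherwise let $\kappa=\mu'/a'$. On $\mathcal E_t$ we have $\hat a\le a'$, and a buyer treated at position $t$ has $Y_i$ with conditional mean at least $a'+\mu'=a'(1+\kappa)$. Convexity gives $e^{-\kappa Y}\le1-(1-e^{-\kappa})Y$ for $Y\in[0,1]$. Therefore, conditionally on the past,

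$$\mathbb E\,e^{-\kappa(Y_i-\hat a)}\le\exp\big(\kappa a'-a'(1+\kappa)(1-e^{-\kappa})\big)\le1,$$

where the last step uses $(1+\kappa)e^{-\kappa}\le1$.

Let $A_t$ be the reserve after position $t$. It follows that $\mathbf 1_{\mathcal E_t}\exp(-\kappa A_t)$ is a nonnegative supermartingale started at $\exp(-\kappa e)$. Markov's inequality gives

$$\Pr[\mathcal E_M\text{ and }A_M\le0]\le\exp(-\kappa e)\le\frac{1}{1+\kappa e}=\frac{a'}{a'+e\mu'} .$$

A nonpositive reserve never changes again. So, for each $t$, the probability that $\mathcal E_t$ holds and position $t$ is treated is at least $e\mu'/(a'+e\mu')-6n^{-3}$. By (4), the conditional welfare gain at that position is then at least $\mathbb E_\lambda w-\eta\ge\mu'+a'/e$, a number that is at most $1$. Each position therefore contributes at least

$$\frac{e\mu'}{a'+e\mu'}\Big(\mu'+\frac{a'}{e}\Big)-6n^{-3}\;=\;\mu'-6n^{-3}\;\ge\;y-\frac1e-4\eta-6n^{-3}.$$

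By Lemma 1, the WRaE is at most $n/e+2N+4n\eta+2$. ∎

The last display explains why the reserve is $e$. When the margin is barely positive, the scheme usually stops early. On the runs where it survives, buyers also collect rents, and these make up for the runs that stop.

We next show that $1/e$ is optimal, even with reports, and find what a larger tolerance buys. Define

$$\ell_\nu=\Big(\frac{\nu}{1+\nu}\Big)^{1+\nu},\qquad\sigma(\varepsilon)=\sup_{\nu>0}\,(\ell_\nu-\nu\varepsilon).\tag{5}$$

The function $\sigma$ is convex and nonincreasing. From $e^{-1-1/\nu}\le\ell_\nu\le\min\{1/e,\nu\}$ we get $1/e-2\sqrt\varepsilon\le\sigma(\varepsilon)\le1/e$ and $\sigma(1)=0$.

**Theorem 3.** *For every $\varepsilon\ge0$, $R(n,\varepsilon)\ge n\sigma(\varepsilon)$. Uniformly over $\varepsilon\ge4/n$, $R^{\rm post}(n,\varepsilon)\le n\sigma(\varepsilon)+o(n)$.*

*Proof.* Fix $\nu>0$, and write $\ell=\ell_\nu$ and $\beta=\nu/(1+\nu)$. Then $\ell^{1-\beta}=\beta$.

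*Lower bound:* Take $F(s)=\min\{1,(\ell/(1-s))^\beta\}$. We have $(1-s)f(s)=\beta F(s)$ on $(0,1-\ell)$, and $f=0$ beyond. So (2) gives $G\le\beta(G+n\varepsilon)$, that is, $G\le\nu n\varepsilon$. Moreover,

$$\mathbb E\,y(v_1)=\beta\int_0^{1-\ell}F(s)\,ds=\beta\ell^\beta\,\frac{1-\ell^{1-\beta}}{1-\beta}=\ell .$$

The worst-case WRaE is thus at least $n(\ell_\nu-\nu\varepsilon)$.

*Upper bound:* Use averages over $I$ as in Theorem 2, and let $H=\sup_\alpha[w(\alpha)+\nu\pi(\alpha)]$. Taking $\alpha=0$ shows $H\ge0$. For almost every $\alpha$,

$$\frac{d}{d\alpha}\,\frac{m(\alpha)}{(1-\alpha)^{1-\beta}}=\frac{1-\beta}{(1-\alpha)^{2-\beta}}\big[m(\alpha)+(1+\nu)(1-\alpha)x(\alpha)\big]\le\frac{1-\beta}{(1-\alpha)^{2-\beta}}\big[H+(1+\nu)a\big].$$

Integrating over $[0,1-\ell]$ gives $m(1-\ell)/\beta\le[H+(1+\nu)a]/\nu$. Hence $m(1-\ell)-a\le H/(1+\nu)\le H$. Since $y\le m(1-\ell)+\ell-a$, we obtain $H\ge y-\ell_\nu$.

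Now restrict rates to a uniform grid of mesh $\delta$ on $[0,1]$. Rounding a rate up does not lower $w$, and lowers $\pi$ by at most $\delta$. By linear programming duality, for $\varepsilon'\ge\delta$, the best lottery on the grid with $\mathbb E\pi\ge-\varepsilon'$ has

$$\mathbb Ew=\inf_{\nu>0}\Big[\max_{\alpha\text{ in grid}}(w+\nu\pi)(\alpha)+\nu\varepsilon'\Big]\ge y-\sigma(\varepsilon'-\delta).$$

Appendix A.1 completes the proof by learning such a lottery from the orders of $o(n)$ buyers. ∎

The tolerance in Theorem 2 is also of the right order.

**Theorem 4.** $\;R^{\rm post}(n,\varepsilon)\ge n\big(1-3(n\varepsilon)^{1/3}\big)$.

*Proof.* Let $\delta=(n\varepsilon)^{1/3}$. The claim follows from Theorem 1 if $\delta=0$ and is trivial if $\delta\ge1/3$. Otherwise, let each value be $0$ with probability $\delta$ and $1$ with probability $1-\delta$. Then (2) gives $\delta\int_0^1Z_F\le n\varepsilon$. By monotonicity, $Z_F(\delta)\le n\varepsilon/\delta^2=\delta$.

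A buyer's fees are fixed before she acts. So $Z_F(\delta)$ is the expected number of buyers shown fees at which a buyer of value $\delta$ would abstain. With probability at least $1-\delta$, no such fees are shown.

Now change every value $1$ to $\delta$, keeping the same coins. On that event, every buyer places the same order as before, and no buyer of value $\delta$ abstains. The expected welfare gain under the new values is therefore at most $\delta n$. The expected gain available is $n(1-\delta)^2\ge n(1-2\delta)$. ∎

## 6 Interventions with Reported Gains

A posted intervention must offer a reward to learn whether rewards work. With reports, the platform can learn this while making offers with tiny probability, and can raise that probability geometrically as the evidence accumulates.

For $\theta>0$, define $r(\theta)\in(0,1)$, and then $\rho(c)$ for $c>0$, by

$$\int_{r(\theta)}^1\frac{e^{\theta u}}{u}\,du=\int_0^1e^{\theta u}\,du,\qquad\rho(c)=\inf_{\theta>0}\Big[r(\theta)+\frac c\theta\Big].\tag{6}$$

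The following facts are proved in Appendix A.2.

**Lemma 3.** *The function $r$ is continuous. Writing $r=r(\theta)$:*

*(a) If $\psi>0$ and $\psi(u)e^{-\theta u}$ is nonincreasing on $[0,1]$, then $\int_r^1\psi(u)\,du/u\le\int_0^1\psi(u)\,du$. In particular, $r\ge1/e$.*

*(b) $e^{\theta(1-r)}\le8(1+\theta)$.*

*(c) $1/e<\rho(c)<1$, and $\rho(c)\to1$ as $c\to\infty$. As $c\to0$, $\rho(c)=\frac1e\big(1+\sqrt{2(e-2)c}\,\big)+O(c)$.*

> **Algorithm 2: Transaction cost with reported gains (parameter $\theta$)**
>
> 1. Let $r=r(\theta)$ and $\phi(X)=\min\{1,\varepsilon e^{\theta X}\}$. Set $X=0$.
> 2. For each $i\in I$ in index order:
>    - Draw $u$ from the subprobability density $\phi(X-r+u)/u$ on $[r,1]$, and set $\alpha_i=1-u$. With the remaining probability, set $\alpha_i=0$.
>    - Compute $y_i$ from her report, and add $y_i-r$ to $X$.

The density has mass at most $\ln(1/r)\le1$, so this is a valid rate scheme.

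**Theorem 5.** *Let $0<\varepsilon\le1/n$ and $c=\ln(1/\varepsilon)/n$. Then, with an absolute implied constant,*

$$n\rho(c)-O\big(\sqrt{n\log n}\big)\;\le\;R(n,\varepsilon)\;\le\;n\rho(c)+1 .$$

*Proof.* *Upper bound:* We show $R\le n(r(\theta)+c/\theta)+1$ for every $\theta$. If $\theta<1/n$, then $c/\theta>1$ and the claim is trivial. Otherwise run Algorithm 2.

Let $\Phi(X)=\int_{-\infty}^X\phi$. Consider buyer $i$ and the value of $X$ before her turn. Put

$$\psi(u)=\phi(X-r+u),\qquad q(u)=x_i(1-u)-x_i(0).$$

Then $0\le q\le1$ and $\int_0^1q=y_i$. By Lemma 3(a), and then by $x_i\le1$,

$$\begin{aligned}\mathbb E\pi_i(\alpha_i)&=\int_r^1\psi(u)\,x_i(1-u)\,du-x_i(0)\int_r^1\frac{\psi(u)}u\,du\\&\ge\int_r^1\psi(u)\,x_i(1-u)\,du-x_i(0)\int_0^1\psi\;\ge\;\int_0^1\psi q-\int_0^r\psi .\end{aligned}$$

Since $\psi$ is nondecreasing, $\int_0^1\psi q\ge\int_0^{y_i}\psi$. Hence $\mathbb E\pi_i(\alpha_i)\ge\Phi(X+y_i-r)-\Phi(X)$.

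Given $\tau$, the successive values of $X$ are deterministic. Summing, with $X^*=\sum_{i\in I}(y_i-r)$, we get

$$\mathbb E\sum_{i\in I}\pi_i(\alpha_i)\ge\Phi(X^*)-\Phi(0).$$

The right side is at least $-\Phi(0)=-\varepsilon/\theta\ge-n\varepsilon$, so the scheme is $\varepsilon$-voluntary. It is also at least $X^*-nc/\theta$, because $0\le\phi\le1$ and $\phi=1$ beyond $nc/\theta$. Since $w_i\ge\pi_i$, Lemma 1 bounds the WRaE by $1+nr+nc/\theta$.

*Lower bound:* We construct a distribution $Q$ under which rewards never earn a positive margin, and a distribution $P$ that is hard to tell apart from $Q$ at confidence $1-\varepsilon$.

Fix $\theta>0$ and $r=r(\theta)$. Let $Q$ have distribution function $\min\{1,r/(1-s)\}$. Under $Q$, the variable $y=y(v)$ has an atom of mass $r$ at $0$ and density $r/u^2$ on $[r,1]$. Integration by parts and (6) give

$$\mathbb E_Qe^{\theta y}=r+e^{\theta r}-re^\theta+r\theta\int_r^1\frac{e^{\theta u}}u\,du=e^{\theta r}.$$

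So $dP/dQ=e^{\theta(y-r)}$ defines a probability distribution. Let $\mu(\theta)=\mathbb E_Py$. The relative entropy of $P$ from $Q$ is $\theta(\mu(\theta)-r)$, so $\mu(\theta)\ge r$. By Lemma 3(a,b), the density of $v$ under $P$ satisfies

$$f_P(s)\le8e(1+\theta)e^{-\theta s}.\tag{7}$$

Put $\zeta=\sqrt{(\ln n)/n}$ and $H(\theta)=\theta\,(\mu(\theta)-r(\theta)+3\zeta)$. We claim that

$$\theta\in[\zeta,1/\zeta]\ \text{ and }\ H(\theta)\le c\quad\Longrightarrow\quad R(n,\varepsilon)\ge n\mu(\theta)-O(n\zeta).\tag{8}$$

To prove this, let $Q'$ draw the value $0$ with probability $1/n$ and draw from $Q$ otherwise. Its distribution function and density satisfy $(1-s)f(s)\le F(s)-1/n$. So (2) gives $\int_0^1Z_{Q'}\le n^2\varepsilon$. Since $(1-1/n)^{n-1}\ge1/e$, it follows that $\int_0^1Z_Q\le en^2\varepsilon$.

Fix a buyer $i$, and draw the other values from $P$. By Hoeffding's inequality, except with probability $n^{-2}$, their log-likelihood ratio satisfies

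$$\theta\sum_{j\ne i}(y(v_j)-r)\le n\theta(\mu(\theta)-r+\zeta)\le nc-2n\theta\zeta\le\ln\frac1{n^2\varepsilon}.$$

Apply this change of measure to $\int_0^1z_i(s,v_{-i})\,ds\in[0,1]$ and sum over $i$:

$$\int_0^1Z_P\le\frac1n+\frac1{n^2\varepsilon}\int_0^1Z_Q\le4 .$$

By (2) and (7), the welfare gain under $P$ is $O(1+\theta)=O(n\zeta)$. This proves (8).

It remains to choose $\theta$. There are three cases.

- Suppose $H(\zeta)>c$. Then $\rho(c)\le r(\zeta)+c/\zeta\le\mu(\zeta)+3\zeta$. Since $\mathbb E_Qy=r\ln(1/r)\le1/e$, we have $\mu(\zeta)\le e^\zeta/e$. So $\rho(c)\le1/e+O(\zeta)$, and Theorem 3 gives $R\ge n/e-2\sqrt n$.
- Suppose $H(1/\zeta)\le c$, and take $\theta=1/\zeta$. By (7), $1-\mu(\theta)=re^{-\theta r}+\mathbb E_Pv=O(1/\theta)$. So (8) gives $R\ge n-O(n\zeta)$, and $\rho(c)<1$.
- Otherwise, continuity gives $\theta\in[\zeta,1/\zeta]$ with $H(\theta)=c$. Then $\rho(c)\le r(\theta)+c/\theta=\mu(\theta)+3\zeta$, and (8) applies.

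In each case $R\ge n\rho(c)-O(n\zeta)$. ∎

Theorems 3 and 5, with monotonicity in $\varepsilon$ on $[1/n,4/n]$, determine $R(n,\varepsilon)$ up to $o(n)$ for every $\varepsilon$. Theorem 5 also gives the second-order term. If $\ln n\ll\ln(1/\varepsilon)\ll n$, then

$$R(n,\varepsilon)=\frac ne+(1+o(1))\,\frac{\sqrt{2(e-2)\,n\ln(1/\varepsilon)}}{e}.$$

## 7 A Richer Externality Model

Hossain and Chen also study *joint* externality $e_{ij}(\gamma_i,\gamma_j)$. The unregulated game may then have no pure equilibrium, or several. We therefore impose the participation constraint only at gain profiles where its equilibrium is unique. Even this can be impossible, because a buyer can claim a valuation under which the status quo would have treated her well.

**Proposition 2.** *For every $\varepsilon<1$ and $n\ge3$, there is a market with two sellers and joint externality that admits no $\varepsilon$-voluntary intervention.*

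*Proof.* Fix $0<\delta<(1-\varepsilon)/2$. Place the buyers on a cycle, and write orders as $(p_i,q_i)\in\{0,1\}^2$. Let $g_i=v_ip_i$ with $v_i=\pm\delta$. The only nonzero externalities are

$$e_{i,i+1}=(1-\delta)(1-q_{i+1}),\qquad e_{i,i-1}=(1-\delta)q_{i-1}+\delta\,\mathbf 1[q_i\ne p_{i-1}].$$

Each buyer causes total harm between $1-\delta$ and $1$. Without intervention, the unique equilibrium has $p_i=\mathbf 1[v_i>0]$ and $q_i=p_{i-1}$.

If only buyer $i$ has a positive value, her status quo utility is $\delta$. An $\varepsilon$-voluntary intervention must give her at least $\delta-\varepsilon$. When all values are $-\delta$, any buyer can therefore obtain at least $-\delta-\varepsilon$ by reporting $+\delta$. Truthfulness guarantees each of them this much. But welfare at this profile is at most $-n(1-\delta)$. Hence $\varepsilon\ge1-2\delta$, a contradiction. ∎

## 8 Discussion

A compulsory transaction cost removes all of the welfare regret in the standard externality model. A cost under which expected individual losses vanish can reduce the worst case from $n$ to $n/e$, and asymptotically no further. How small those losses can be depends on what the platform observes. Adapting to purchases allows a tolerance of order $1/n$, and reports allow any tolerance $e^{-o(n)}$.

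Our participation guarantee holds in expectation, before the coins are drawn. Realized losses can be large for the treasurer, and in the posted schemes for a buyer whose externality comes from a few competitors. Guarantees for realized utilities remain open, as does the exact posted regret at $\varepsilon=B/n$ for $0<B<4$. We have also assumed that buyers know their gains and that the platform knows the externalities. It would be interesting to know which thresholds survive when either must be learned, and whether a weaker incentive requirement avoids Proposition 2.

## References

[1] S. Hossain and Y. Chen. Equilibrium of data markets with externality. arXiv:2302.08012, 2023.

[2] A. Agarwal, M. Dahleh, T. Horel, and M. Rui. Towards data auctions with externalities. arXiv:2003.08345, 2020.

[3] R. Hakim, C. Papadimitriou, and M. Yannakakis. Fair data-exchange mechanisms. arXiv:2602.11417, 2026.

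[4] S. Yang and K. Kandasamy. Pairwise exchanges of freely replicable goods with negative externalities. arXiv:2603.12403, 2026.

[5] Y. B. Tang, J. Song, B. Ray Chaudhury, and R. Mehta. The stability of data exchange in competitive markets. arXiv:2611.01468, 2026.

[6] B. Ray Chaudhury, J. Garg, E. Sharma, and J. Song. Equilibrium pricing in oligopolistic data markets. arXiv:2608.14018, 2026.

[7] J. M. Sallee. Pigou creates losers: On the implausibility of achieving Pareto improvements from efficiency-enhancing policies. NBER Working Paper 25831, 2019.

[8] C. F. Mason and A. J. Plantinga. The additionality problem with offsets: Optimal contracts for carbon sequestration in forests. *Journal of Environmental Economics and Management*, 2013.

[9] G. A. Akerlof. The market for "lemons". *Quarterly Journal of Economics*, 1970.

[10] T. Le, S. Hämäläinen, and C. Barilla. The fiscal limits of efficient trade. arXiv:2610.34460, 2026.

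[11] X. Bei, B. Li, W. Wu, and S. Zhou. Second-best gains from trade in matching markets. arXiv:2609.18724, 2026.

[12] D. Bergemann and K. H. Schlag. Pricing without priors. *Journal of the European Economic Association*, 2008.

[13] Y. Guo and E. Shmaya. Robust monopoly regulation. arXiv:1910.04260, 2019.

[14] G. Carroll. Robustness and linear contracts. *American Economic Review*, 2015.

[15] A. V. Goldberg, J. D. Hartline, A. R. Karlin, M. Saks, and A. Wright. Competitive auctions. *Games and Economic Behavior*, 2006.

[16] S. Nath and T. Sandholm. Efficiency and budget balance in general quasi-linear domains. arXiv:1610.01443, 2016.

[17] M. Bernasconi, M. Castiglioni, A. Celli, and F. Fusco. No-regret learning in bilateral trade via global budget balance. *STOC*, 2024.

[18] J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 1956.

[19] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

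## A Appendix

### A.1 Completing the proof of Theorem 3

Let $n$ be large, and put

$$J=\lceil n^{1/4}\rceil,\quad\delta=\frac1J,\quad N=\lceil J^2\ln n\rceil,\quad K=(J+1)N,\quad\xi=3\delta+\frac{2K+1}{n-1}.$$

Then $K=o(n)$ and $\xi=o(1)$. If $4/n\le\varepsilon\le2\xi$, Theorem 2 suffices, because $\sigma(\varepsilon)\ge1/e-2\sqrt{2\xi}$. So assume $\varepsilon>2\xi$.

Assign each rate in $\{0,\delta,\dots,1\}$ to its own random group of $N$ buyers from $I$. The group with rate $0$ is the control group. Estimate $x$ at each grid point by that group's mean restraint. By Hoeffding's inequality, all estimates are within $\delta$ except with probability $p_0\le2(J+1)n^{-2}$.

On this good event, substitution gives estimates $\hat\pi$ within $2\delta$ of $\pi$. Since $x$ is monotone, Riemann sums give estimates $\hat w$ within $4\delta$ of $w$. Choose a lottery on the grid that maximizes $\mathbb E\hat w$ subject to $\mathbb E\hat\pi\ge-\varepsilon+\xi$. The constraint is feasible because $\hat\pi(0)=0$. Draw all remaining rates from this lottery.

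We have $|\pi_i|\le1$, and only $K$ buyers are excluded from the lottery. So on the good event, the conditional expected total margin is at least

$$(n-1)(-\varepsilon+\xi-2\delta)-2K\ge-n\varepsilon+1 .$$

Off the good event it is at least $-n$. For large $n$ we have $(n+1)p_0\le1$, so the scheme is $\varepsilon$-voluntary by Lemma 1.

On the good event, every grid lottery with $\mathbb E\pi\ge-\varepsilon+\xi+2\delta$ is feasible. By the duality bound in the main text and $3\delta\le\xi$, the chosen lottery has

$$\mathbb Ew\ge y-\sigma(\varepsilon-2\xi)-8\delta .$$

The WRaE is therefore at most $n\sigma(\varepsilon-2\xi)+8n\delta+K+2$. Finally, convexity gives $\sigma(\varepsilon-2\xi)-\sigma(\varepsilon)\le\sigma(0)-\sigma(2\xi)\le2\sqrt{2\xi}$. ∎

### A.2 Proof of Lemma 3

The left side of the first equation in (6) decreases strictly from $\infty$ to $0$ as its lower limit runs over $(0,1)$. By the implicit function theorem, $r(\theta)$ is well defined and smooth for all real $\theta$, with $r(0)=1/e$.

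(a) The function $L(u)=\mathbf 1[u\ge r]/u-1$ is negative below $r$ and nonnegative above it. By (6), $\int_0^1L(u)e^{\theta u}\,du=0$. Hence

$$\int_0^1L\psi=\int_0^1L(u)e^{\theta u}\big[\psi(u)e^{-\theta u}-\psi(r)e^{-\theta r}\big]\,du\le0 .$$

For $\psi\equiv1$ and $\theta>0$ the inequality is strict, which gives $r>1/e$.

(b) The claim is clear for $\theta\le1$. For $\theta\ge1$, rewrite (6) as

$$\int_0^re^{\theta u}\,du=\int_r^1\frac{1-u}u\,e^{\theta u}\,du.\tag{9}$$

It follows that

$$\frac{2e^{\theta r}}\theta\ge2\int_0^re^{\theta u}\,du\ge\int_0^1(1-u)e^{\theta u}\,du=\frac{e^\theta-1-\theta}{\theta^2}\ge\frac{e^\theta}{4\theta^2}.$$

So $e^{\theta(1-r)}\le8\theta$.

(c) By (b), $r(\theta)\to1$ as $\theta\to\infty$. Together with $r>1/e$, this gives $\rho(c)>1/e$, and $\liminf_{c\to\infty}\rho(c)\ge1$.

Using $1/u\le e$ in (9) gives $e^{\theta r}\le1+e^{\theta+1}/\theta$. So $\theta(1-r(\theta))\to\infty$. Any $\theta$ with $\theta(1-r(\theta))>c$ shows that $\rho(c)<1$.

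Differentiating (6) at $\theta=0$ gives $-e\,r'(0)+1-1/e=1/2$, so $r'(0)=(e-2)/(2e^2)$. For $\theta$ bounded away from $0$, $r(\theta)$ is bounded away from $1/e$. As $c\to0$, the infimum in (6) is therefore determined by small $\theta$, where $r(\theta)=1/e+r'(0)\theta+O(\theta^2)$. Minimizing gives $\rho(c)=1/e+2\sqrt{r'(0)\,c}+O(c)$. ∎
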